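# A Short Feasibility Proof and a Corrected Optimality Bound for Stochastic MPC with Consistent Gaussian Mixture Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the open-loop feasibility guarantee of Prattis, Laurenti and Dabiri for Stochastic Nonlinear Model Predictive Control (SNMPC). The setting is theirs: Lipschitz dynamics, additive Gaussian mixture noise, affine constraints and quadratic costs. As in their proof, the discretization error must vanish as the mixture grows. The argument is a single induction on bounded test functions and uses no optimal transport. We also prove that the error does vanish, uniformly in the control, for Voronoi discretizations containing a space-filling grid of bounded scale at a dominant mode. The sub-optimality bound in their theorem is false as stated, as a scalar example shows. We identify the missing term, and recover the bound with its original constant whenever the true optimizer is feasible for the tightened problem.

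## I. INTRODUCTION

Controllers that act under unbounded disturbances usually cannot rule out constraint violations, and limit their probability instead. Stochastic Model Predictive Control does this by minimizing an expected cost under chance constraints [1]. For nonlinear dynamics the predicted state distributions must be approximated, so one needs to know what a solution of the approximate problem says about the true one.

Prattis, Laurenti and Dabiri [2] study this question for Gaussian mixture approximations. For Lipschitz dynamics, affine constraints and quadratic costs, their Theorem 1 makes two claims. First, with tightened risk levels and enough components, every feasible point of the approximate problem is feasible for the true one. Second, the sub-optimality of the approximate optimizer is at most a weighted sum of Wasserstein radii.

Their feasibility proof has several stages. It imports the propagation of Wasserstein ambiguity sets and a convergence result from [3]. It then passes from $W_2$ to $W_1$, pushes both distributions forward through the constraint, bounds the resulting density, and applies the Kolmogorov–Wasserstein inequality [4, Prop. 1.2]. It takes as a premise that more components make the discretization error small.

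A more direct tool is available. Figueiredo, Patanè, Lahijanian and Laurenti [5, Thm. 1] showed that the errors of mixture propagation add up in total variation, and used this to certify hitting probabilities of uncontrolled systems. Proposition 1 below is their telescoping argument in integrated form, proved here in full. Related error analyses exist for finite abstractions [6] and recursive quantization [7]. Comparing feasible sets at nearby risk levels is familiar from sample approximation [8].

This paper observes that the telescoping argument replaces every stage of the feasibility proof in [2], and then examines its premise and the second claim. The contributions, all in the setting above, are:

- a short proof of the feasibility claim under a weak form of the premise of [2], which we call consistency, with no compactness assumption on the policy parameters;
- a proof of consistency for Voronoi discretizations containing a space-filling grid of bounded scale at a dominant mode;
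- a counterexample to the second claim, and a corrected bound that gives that claim whenever the true optimizer is feasible for the approximate problem.

We therefore do not prove the second claim as printed, since it is false. The cost estimate behind its correction is the elementary one of [2].

## II. PRELIMINARIES

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|x\|_A^2=x^TAx$, and $\Phi$ is the standard normal distribution function. For a distribution $P$ we write $Pg=\int g\,dP$. The distance $W_2(P,Q)$ is the infimum of $(\mathbb E\|X-Y\|^2)^{1/2}$ over all couplings of $X\sim P$ and $Y\sim Q$. A family of random vectors $Z$ is *tight* if $\mathbb P(\|Z\|>R)\to0$ as $R\to\infty$, uniformly over the family.

## III. PROBLEM FORMULATION

Fix the measured state $x_0\in\mathbb R^n$ and a horizon $N$. We omit the current time from the notation. A parameter sequence $\theta=(\theta_0,\dots,\theta_{N-1})\in\Theta^N$ generates the predictions

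$$x_{k+1}=f_k(x_k)+\eta_k,\qquad f_k:=f_\pi(\cdot,\theta_k),\tag{1}$$

where $f_\pi$ is the dynamics under the chosen policy and the $\eta_k$ are independent copies of $\eta$. Let $P_k$ be the distribution of $x_k$. The following hypotheses of [2] are in force throughout.

**Assumption 1.**

(a) The noise $\eta$ is a mixture of $m_\eta$ Gaussians with common covariance $\Sigma_\eta\succ0$.

(b) Each $f_k$ is $L$-Lipschitz, with $L$ independent of $\theta$.

(c) For $k=1,\dots,N$, the constraint $h_k$ is affine with gradient $a_k\ne0$, and the cost is $\ell_k(x)=\|x-r_k\|_{Q_k}^2+b_k$ with a fixed $Q_k\succ0$. The quantities $h_k,r_k,b_k$ may depend on $\theta$.

**Problem 1 (SNMPC).** For risk levels $\epsilon=(\epsilon_1,\dots,\epsilon_N)$, find a minimizer $\theta^*$ of $J(\theta)=\sum_{k=1}^NP_k\ell_k$ over

$$\mathcal F(\epsilon)=\{\theta\in\Theta^N:\ v_k(\theta)\le\epsilon_k\text{ for all }k\},\qquad v_k(\theta):=P_k(h_k>0).\tag{2}$$

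## IV. ERROR PROPAGATION FOR GAUSSIAN MIXTURES

### A. Mixture propagation

At each step $k=1,\dots,N-1$, a discretization rule selects locations $\mathcal C_k=\{c_k^{(i)}\}_{i=1}^m$ and a Borel partition $\{\mathcal R_k^{(i)}\}_{i=1}^m$ of $\mathbb R^n$. Both may depend on $\theta$. Let $q_k$ send $\mathcal R_k^{(i)}$ to $c_k^{(i)}$. The recursion of [2], [3] can then be written as

$$\hat P_1=P_1,\qquad \hat P_{k+1}=\text{law of }\ f_k(q_k(Y_k))+\eta,\tag{3}$$

where $Y_k\sim\hat P_k$ is independent of $\eta$. Thus $\hat P_k=\sum_{l=1}^Mw_k^{(l)}\mathcal N(\mu_k^{(l)},\Sigma_\eta)$ with $M=m\,m_\eta$, repeating components when $k=1$.

Let $\sigma^2$ be the smallest eigenvalue of $\Sigma_\eta$, and set

$$K=\frac{L}{\sigma\sqrt{2\pi}},\qquad e_k=\mathbb E\min\{1,\ K\|Y_k-q_k(Y_k)\|\}.$$

**Proposition 1 (Errors add up).** *For every discretization rule, every $M$ and $\theta$, and every Borel function $g:\mathbb R^n\to[0,1]$,*

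$$|P_kg-\hat P_kg|\le e_1+\dots+e_{k-1},\qquad k=1,\dots,N.\tag{4}$$

*Proof.* The case $k=1$ holds because $\hat P_1=P_1$. For the step from $k$ to $k+1$, put $G(x)=\mathbb E\,g(f_k(x)+\eta)\in[0,1]$. By (1) and (3),

$$P_{k+1}g-\hat P_{k+1}g=\big(P_kG-\hat P_kG\big)+\mathbb E\big[G(Y_k)-G(q_k(Y_k))\big].$$

The induction hypothesis bounds the first term. The second is at most $e_k$ in absolute value, provided $G$ is $K$-Lipschitz.

To check this, let $\xi\sim\mathcal N(0,\Sigma_\eta)$ and $\|u\|=1$. Differentiating the Gaussian density and using $\mathbb E\xi=0$ gives

$$\big|u^T\nabla_z\mathbb E\,g(z+\xi)\big|=\Big|\mathbb E\big[(g(z+\xi)-\tfrac12)\,u^T\Sigma_\eta^{-1}\xi\big]\Big|\le\tfrac12\,\mathbb E|u^T\Sigma_\eta^{-1}\xi|\le\frac1{\sigma\sqrt{2\pi}}.$$

Now average over the components of $\eta$ and compose with $f_k$. ∎

### B. Consistent discretization

Call the rule **consistent** if $\sup_{\theta\in\Theta^N}e_k\to0$ as $M\to\infty$, for each $k<N$. The proof in [2] rests on making the errors $d_k=(\mathbb E\|Y_k-q_k(Y_k)\|^2)^{1/2}$ small, with a threshold on $M$ that does not depend on $\theta$. Since $e_k\le Kd_k$, that premise gives consistency. Some such premise is needed: recursion (3) allows all locations to coincide, and then increasing $M$ changes nothing.

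Theorem 1 below needs nothing more from this section. The next result goes further and verifies the premise for locations of the kind used in [2], [9], namely rescaled grids centered at modes of the density $\hat p_k$ of $\hat P_k$.

**Proposition 2 (Mode-centered grids).** *Suppose that for each $k<N$ the regions are the Voronoi cells of $\mathcal C_k$, and that $\mathcal C_k\supseteq s_k+D_k\bar{\mathcal C}_k$. Suppose also that, for constants $\kappa,\Lambda>0$ independent of $M$ and $\theta$:*

*(a) the center is dominant: $\hat p_k(s_k)\ge\kappa\max\hat p_k$;*

*(b) the scale is bounded: the matrix $D_k$ satisfies $\|D_k\|,\|D_k^{-1}\|\le\Lambda$;*

*(c) the grid fills space: $\bar{\mathcal C}_k$ is nonempty and independent of $\theta$, and $\max_{\|x\|\le R}\operatorname{dist}(x,\bar{\mathcal C}_k)\to0$ as $M\to\infty$, for every $R$.*

*Then the rule is consistent.*

*Proof.* Put $\rho_M(R)=\Lambda\max_k\max_{\|x\|\le\Lambda R}\operatorname{dist}(x,\bar{\mathcal C}_k)$, which tends to zero for each $R$. Since $q_k$ selects a nearest location,

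$$\|q_k(y)-y\|\le\rho_M(R)\qquad\text{whenever }\|y-s_k\|\le R.\tag{5}$$

Hence $e_k\le\mathbb P(\|Y_k-s_k\|>R)+K\rho_M(R)$. It therefore suffices to show, by induction on $k$, that $Y_k-s_k$ is tight over all $(M,\theta)$.

Write $\hat P_k$ as the law of $\bar x+Z+\eta$, with $\bar x$ deterministic and $Z$ tight and independent of $\eta$. For $k=1$, take $\bar x=f_0(x_0)$ and $Z=0$. For $k>1$, take $\bar x=f_{k-1}(s_{k-1})$ and $Z=f_{k-1}(q_{k-1}(Y_{k-1}))-\bar x$. This $Z$ is tight by the induction hypothesis, because (5) gives $\|Z\|\le L(R+\sup_M\rho_M(R))$ whenever $\|Y_{k-1}-s_{k-1}\|\le R$.

With $p_\eta$ the noise density, we have $\hat p_k(\bar x+x)=\mathbb E\,p_\eta(x-Z)$. Therefore

$$\hat p_k(\bar x)\ge\mathbb P(\|Z\|\le R)\min_{\|z\|\le R}p_\eta(z),$$

$$\hat p_k(\bar x+x)\le\mathbb P\big(\|Z\|>\tfrac12\|x\|\big)\max p_\eta+\sup_{\|z\|\ge\|x\|/2}p_\eta(z).$$

The density $p_\eta$ is positive, continuous and vanishes at infinity. So, uniformly in $(M,\theta)$, the value $\hat p_k(\bar x)$ is bounded away from zero, while $\hat p_k(\bar x+x)\to0$ as $\|x\|\to\infty$. By (a), $s_k-\bar x$ is uniformly bounded. Thus $Y_k-s_k$, which has the law of $Z+\eta-(s_k-\bar x)$, is tight. ∎

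**Remark 1.** Condition (a) holds if a global maximizer of $\hat p_k$ is among the retained modes. In [2], $D_k$ is the diagonal part of the square root of a local covariance. So (b) holds if that covariance is fixed, or stays in a compact set of positive definite matrices.

The grids of [9] are products of optimal scalar Gaussian quantizers. They satisfy (c) when the number of points on every axis tends to infinity. Indeed, comparison with uniform grids then gives $\mathbb E\operatorname{dist}(\xi,\bar{\mathcal C}_k)^2\to0$ for $\xi\sim\mathcal N(0,I)$. A point $x$ at distance at least $2\delta$ from the grid would make this expectation at least $\delta^2\,\mathbb P(\|\xi-x\|\le\delta)$, which is bounded away from zero on $\|x\|\le R$.

## V. GUARANTEES FOR THE SNMPC REFORMULATION

### A. Expected cost

The approximate objective of [2] is $\hat J(\theta)=\sum_{k=1}^N\sum_{l=1}^Mw_k^{(l)}\ell_k(\mu_k^{(l)})$. Let $\beta_k$ be any radii with $W_2(P_k,\hat P_k)\le\beta_k$, and let

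$$\bar r_k=\sqrt{2\big(\mathbb E\|x_k-r_k\|^2+\mathbb E\|Y_k-r_k\|^2\big)},$$

which is finite by Assumption 1.

**Proposition 3 (Quadratic cost error, as in [2]).** *With the constant $C=\sum_k\operatorname{Tr}(Q_k\Sigma_\eta)$, every $\theta$ satisfies*

$$|J(\theta)-\hat J(\theta)-C|\le\sum_{k=1}^N\|Q_k\|\,\bar r_k\,\beta_k.\tag{6}$$

*Proof.* The mean of $\ell_k$ under $\mathcal N(\mu,\Sigma_\eta)$ is $\ell_k(\mu)+\operatorname{Tr}(Q_k\Sigma_\eta)$, so $\hat J+C=\sum_k\hat P_k\ell_k$. For any coupling of $X\sim P_k$ and $Y\sim\hat P_k$,

$$\ell_k(X)-\ell_k(Y)=(X-Y)^TQ_k(X+Y-2r_k),\qquad \mathbb E\|X+Y-2r_k\|^2\le\bar r_k^2.$$

Apply the Cauchy–Schwarz inequality, take the infimum over couplings, and sum over $k$. ∎

**Remark 2.** The radii that [2] takes from [3, Prop. 2] are admissible. If $\|f_k(x)-f_k(c_k^{(i)})\|^2\le\alpha_k\|x-c_k^{(i)}\|^2+\gamma_k^{(i)}$ for all $x$ and $i$, with nonnegative coefficients, they read

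$$\beta_1=0,\qquad\beta_{k+1}^2=\alpha_k(\beta_k+d_k)^2+\sum_i\hat P_k(\mathcal R_k^{(i)})\,\gamma_k^{(i)}.\tag{7}$$

To verify this, couple $x_k$ and $Y_k$ optimally and use the same noise in (1) and (3), as in [7]. The noise cancels, and Minkowski's inequality gives $\mathbb E\|x_k-q_k(Y_k)\|^2\le(\beta_k+d_k)^2$.

### B. Chance constraints

Under $\mathcal N(\mu,\Sigma_\eta)$, the affine function $h_k$ is normal with mean $h_k(\mu)$ and standard deviation $\|a_k\|_{\Sigma_\eta}$. The expression constrained in [2] is therefore exactly a probability under $\hat P_k$:

$$\hat v_k(\theta):=\sum_{l=1}^Mw_k^{(l)}\,\Phi\Big(\frac{h_k(\mu_k^{(l)})}{\|a_k\|_{\Sigma_\eta}}\Big)=\hat P_k(h_k>0).$$

Taking $g=\mathbf 1_{\{h_k>0\}}$ in Proposition 1 yields

$$|v_k(\theta)-\hat v_k(\theta)|\le e_1+\dots+e_{k-1}.\tag{8}$$

### C. The approximate problem and its guarantees

For tightened levels $\bar\epsilon_k<\epsilon_k$, the program of [2], with the mixture parameters eliminated through (3), is

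$$\min_{\theta\in\hat{\mathcal F}_M}\hat J(\theta),\qquad\hat{\mathcal F}_M=\{\theta\in\Theta^N:\ \hat v_k(\theta)\le\bar\epsilon_k\text{ for all }k\}.\tag{9}$$

Given a minimizer $\tilde\theta$ of (9) and any $\theta\in\Theta^N$, define

$$B(\theta)=2\sum_{k=1}^N\|Q_k\|\,\bar r_{k,\max}\,\beta_{k,\max},\qquad\Delta(\theta)=\hat J(\tilde\theta)-\hat J(\theta),$$

where each maximum is over the two sequences $\tilde\theta$ and $\theta$. In this notation, [2, Thm. 1] claims that $\hat{\mathcal F}_M\subseteq\mathcal F(\epsilon)$ for all large $M$, and that

$$J(\tilde\theta)-J(\theta^*)\le B(\theta^*).\tag{10}$$

**Theorem 1 (Feasibility and corrected optimality guarantees).** *Let Assumption 1 hold, and let $\bar\epsilon_k<\epsilon_k$ for all $k$.*

*(i) If the rule is consistent, for instance as in Proposition 2, there is an $\bar M$ such that*

$$\mathcal F(2\bar\epsilon-\epsilon)\subseteq\hat{\mathcal F}_M\subseteq\mathcal F(\epsilon)\qquad\text{for all }M\ge\bar M.$$

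*(ii) For any rule, any $M$, any minimizer $\tilde\theta$ of (9) and any $\theta\in\Theta^N$,*

$$\big|J(\tilde\theta)-J(\theta)-\Delta(\theta)\big|\le B(\theta).\tag{11}$$

*In particular, $J(\tilde\theta)-J(\theta)\le B(\theta)$ for every $\theta\in\hat{\mathcal F}_M$, so (10) holds whenever $\theta^*\in\hat{\mathcal F}_M$.*

*Proof.* (i) Choose $\bar M$ so that $\sum_{j<N}e_j\le\min_k(\epsilon_k-\bar\epsilon_k)$ for all $\theta$ and all $M\ge\bar M$. Both inclusions follow from (8).

(ii) Apply (6) at $\tilde\theta$ and at $\theta$, and subtract. The constant $C$ cancels, which gives (11). If $\theta\in\hat{\mathcal F}_M$, then $\Delta(\theta)\le0$ by optimality of $\tilde\theta$. ∎

**Corollary 1 (Comparison with the true optimum).** *Let Assumption 1 hold, let the rule be consistent, and suppose that the minimizers $\theta^*$ and $\tilde\theta$ exist.*

*(a) If $v_k(\theta^*)<\bar\epsilon_k$ for all $k$, then (10) holds for all large $M$.*

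*(b) For every $M\ge\bar M$ and every $\theta^\circ\in\mathcal F(2\bar\epsilon-\epsilon)$,*

$$0\le J(\tilde\theta)-J(\theta^*)\le B(\theta^\circ)+\big[J(\theta^\circ)-J(\theta^*)\big].$$

*Proof.* In (a), consistency and (8) give $\theta^*\in\hat{\mathcal F}_M$ for large $M$. In (b), Theorem 1(i) gives $\tilde\theta\in\mathcal F(\epsilon)$ and $\theta^\circ\in\hat{\mathcal F}_M$. Theorem 1(ii) finishes both cases. ∎

**Remark 3.** Inequality (8) also certifies individual points at finite $M$, for any rule. A point $\theta\in\hat{\mathcal F}_M$ is feasible for Problem 1 as soon as its own errors satisfy $K\sum_{j<k}d_j\le\epsilon_k-\bar\epsilon_k$ for all $k$. This condition is linear in the margin and in $L$. The condition in [2] compares $\beta_k$ with the square of the margin, and $\beta_k=\sum_{j<k}L^{k-j}d_j$ when $\alpha_k=L^2$ and $\gamma_k^{(i)}=0$ in (7).

## VI. A SCALAR COUNTEREXAMPLE

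The proof of (10) in [2] discards $\Delta(\theta^*)$ on the ground that $\tilde\theta$ minimizes $\hat J$. But $\tilde\theta$ minimizes only over $\hat{\mathcal F}_M$. If a chance constraint is active at $\theta^*$, then $v_k(\theta^*)=\epsilon_k>\bar\epsilon_k$, and for a consistent rule (8) puts $\theta^*$ outside $\hat{\mathcal F}_M$ for all large $M$. The following example shows that the inequality itself can then fail.

Take any horizon $N$, $n=1$, $\Theta=\mathbb R$, and

$$x_{k+1}=\theta_k+\eta_k,\qquad\eta_k\sim\mathcal N(0,1),\qquad h_k(x)=x,\qquad\ell_k(x)=(x-1)^2.$$

Let $\epsilon_k=\tfrac12$ and $\bar\epsilon_k=\Phi(-\tau)$ with $\tau>0$. Assumption 1 holds with $L=0$, so every rule is consistent. Moreover, $\hat P_k=P_k=\mathcal N(\theta_{k-1},1)$ for every rule and every $M$. Hence

$$J(\theta)=\hat J(\theta)+N=\sum_{k=0}^{N-1}(\theta_k-1)^2+N,\qquad v_k(\theta)=\hat v_k(\theta)=\Phi(\theta_{k-1}).$$

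The true constraints are $\theta_k\le0$ and the tightened ones are $\theta_k\le-\tau$. So $\theta_k^*=0$ and $\tilde\theta_k=-\tau$, and (10) reads

$$N(\tau^2+2\tau)\le4\sqrt{(1+\tau)^2+1}\;\sum_{k=1}^N\beta_{k,\max}.$$

The radii (7) vanish here, with $\alpha_k=\gamma_k^{(i)}=0$. The inequality is thus false for every $M$ and every $\tau>0$, however slight the tightening. Strictly positive radii do not rescue it: if they tend to zero, as the proof in [2] requires, it fails for all large $M$. The corrected bound (11) holds with equality for the radii (7), since the whole gap equals $\Delta(\theta^*)$.

## VII. CONCLUSION AND FUTURE WORK

For Lipschitz dynamics, Gaussian mixture noise, affine constraints and a consistent discretization, the feasibility guarantee of [2] follows from one telescoping identity and one Gaussian derivative estimate. For quadratic costs, the sub-optimality bound holds against every feasible point of the tightened problem. Against the true optimizer it needs, in general, an extra term for the cost of tightening.

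These results concern the open-loop problem with the weights given by (3). They do not cover the frozen weights used in the numerical implementation of [2]. That variant, and closed-loop guarantees, remain to be analyzed.
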